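\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}

\title{\textbf{Supervisory control of switching linear plants: order-optimal dwell times, uniform in the number of models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a partially observed linear plant that jumps among known candidate models according to a hidden switching signal. We ask how long the plant must dwell in a model, on average, for stabilization to be possible.
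Suppose that each model comes with a linear controller, that all matrices have norm at most $\kappa$, and that every matched closed loop decays at least as fast as $\kappa\exp(-\lambda t)$, where $0<\lambda\le1$ and $\kappa\ge\max\{4,1/\lambda\}$.
For an observed signal, the classical sufficient threshold is $\tau_0=\lambda^{-1}\log\kappa$.
For a hidden signal and $N\ge2$ models, we prove that the critical average dwell time, in the worst case over such collections, has order $\tau_0\log(1+\min\{N,\tau_0\})$.
It is therefore bounded \emph{uniformly in the number of models and in all dimensions}.
For infinite collections of box dimension at most $p$, its order is $\tau_0(p+\log(1+\tau_0))$.
Both statements concern deterministic feedback with unconstrained inputs.
The upper bounds give exponential input-to-state stability under arbitrary disturbances, and they need neither observability nor separation between the models.
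They are attained by a supervisor that weighs entire switching paths and designs its probing signals against them. We do not claim that it runs in polynomial time.
\end{abstract}

\section{Introduction}

In switching control, a supervisor decides from input and output data which of several candidate controllers should be in the loop.
This architecture is especially useful when the plant itself changes, as it does after a fault or a change of load.
The basic quantitative question is then how often the plant may change.
Sun and Jadbabaie~\cite{SJ24} gave a non-asymptotic analysis of the supervisor's task for a fixed plant.
They found that its dominant cost comes from the hidden transients left by earlier decisions, and their learning time is quadratic in the number of models and linear in the state dimension.
Here we let the plant keep switching, and we show that neither quantity has to appear in the dwell time.

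We consider the discrete-time plant
\begin{equation}\label{eq:plant}
x_{t+1}=A_{\sigma_t}x_t+B_{\sigma_t}u_t+w_t,\qquad y_t=C_{\sigma_t}x_t+\eta_t,\qquad t\ge0,
\end{equation}
with $x_t\in\RR^{d_x}$, $u_t\in\RR^{d_u}$ and $y_t\in\RR^{d_y}$.
The collection of models, or \emph{modes}, $(C_i,A_i,B_i)$ is known.
The switching signal $\sigma$, the initial state and the disturbances are unknown.
Mode $j$ comes with a candidate controller
\begin{equation}\label{eq:ctrl}
u_t=H_j\xi_t+D_jy_t+v_t,\qquad \xi_{t+1}=F_j\xi_t+G_jy_t+\zeta_t,
\end{equation}
where $\xi_t\in\RR^{d_\xi}$, possibly with $d_\xi=0$, and $(v_t,\zeta_t)$ is a \emph{probe} chosen by the supervisor.
We assume only that the matrices are bounded by $\kappa$ and that the matched loops decay as $\kappa\exp(-\lambda t)$, with $\kappa$ and $\lambda$ normalized as in Assumption~\ref{as:main}.
If $\sigma$ were observed, any average dwell time above
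\[
\tau_0:=\frac{\log\kappa}{\lambda}
\]
would give exponential stability~\cite{Morse96,HM99}.

There are two reasons to expect that hiding a signal with $N$ values costs at least a factor $\log N$.
In online prediction, following the best of $N$ experts costs about $\log N$ mistakes per change of expert~\cite{HW98}.
In control, even a fixed unknown plant can force a gain of $\sqrt N$ (Remark~\ref{rem:gain}), and a transient of that size takes about $\lambda^{-1}\log N$ steps to decay.
The expectation is false.
A real-valued output can carry many bits, provided that the unobserved state is known accurately.
Our supervisor preserves this accuracy across switches, so that a polynomial in $N$ is paid in the gain and is not paid again at every switch.

\paragraph{Contributions.}
All results are under Assumption~\ref{as:main} and concern deterministic feedback with unconstrained inputs.
\begin{enumerate}[wide,labelindent=3pt,label=\arabic*)]
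\item In Section~\ref{sec:id}, we design closed-loop experiments whose duration is bounded independently of $N$ and of the dimensions. After one experiment, all modes that retain appreciable weight behave alike over a horizon that the experiment reveals.
\item In Section~\ref{sec:detect}, we give a dimension-free instability test. An alarm certifies that the active controller is wrong for all of those modes.
\item Our main result, in Section~\ref{sec:main}, is a supervisor that stabilizes any $N$ modes at average dwell time $O(\tau_0\log(1+\min\{N,\tau_0\}))$, with a dimension-free gain polynomial in $N$. It extends to collections of box dimension $p$ at average dwell time $O(\tau_0(p+\log(1+\tau_0)))$, with a gain that depends on the collection.
\item In Section~\ref{sec:lower}, we show that both dwell times are optimal up to universal constants, in the worst case over collections (with $N\ge2$ in the finite case).
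\end{enumerate}

\subsection{Notations}
We use $\norm{\cdot}$ for Euclidean and operator norms.
For a finite list of vectors or signals, $|\cdot|$ is the largest Euclidean norm of a vector in the list, and $\norm{\cdot}_2$ is the Euclidean norm of their concatenation.
In a trajectory on $[s,t]$, the signals $x,\xi,y,\eta$ have indices $s,\dots,t$, and $u,w,v,\zeta$ have indices $s,\dots,t-1$.
For a polynomial, $\norm{\cdot}_1$ is the sum of the moduli of its coefficients.
We put $\rho=\exp(-\lambda)$, $d=d_u+d_\xi$ and $[N]=\{1,\dots,N\}$.
The letter $c$ denotes universal constants, and $f\asymp g$ means that $f/g$ lies between two positive universal constants.

\subsection{Literature Review}
Estimator-based supervision goes back to Morse~\cite{Morse96}.
For plants that change, Vu and Liberzon~\cite{VL11} proved stability under sufficiently slow switching. Their analysis uses a bound on the number of supervisor switches that is proportional to $N$.
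Battistelli, Hespanha, Mosca and Tesi~\cite{BHMT13} treated single-input single-output plants with infrequent changes, without using models.
Battistelli~\cite{B13} obtained input-to-state stability in continuous time under a mode-observability condition.
With full state measurements, Xue and Guo~\cite{XG01} characterized adaptive stabilizability under hidden Markov jumps, and Eising et al.~\cite{ELMC23} alternated stabilization with a detection phase, which takes up to $d_x+d_u$ steps without noise.
Independence of $N$ is less surprising when the state is measured or can be reconstructed quickly, since a generic input separates finitely many distinguishable models.
We know of no earlier dwell-time bound that is uniform in both $N$ and the dimension for plants that are only stabilizable and detectable, and of no matching lower bound.

For a fixed plant, the learning time of~\cite{SJ24} was reduced to $O(N\log^2N)$ in~\cite{SJ26a}, and then to $O(\alpha\,\mathrm{polylog}\,N)$ in~\cite{SJ26b}, where $\alpha\le N$ is the independence number of a graph on the models.
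These results assume observability and separated Markov parameters.
The gain bound of Li et al.~\cite{Li23}, for black-box controllers, is exponential in the number of destabilizing candidates.
Minimax adaptive control~\cite{R21,KR24} certifies gains for a given collection through Bellman inequalities.

We borrow several ideas.
Our critical subspaces extend the critical directions of~\cite{SJ24}, which also combines identification with a threshold test for instability.
The weights on paths and the majority rule come from online learning~\cite{LW94,HW98}.
The robustness estimate is a finite-horizon gap-metric argument~\cite{GS90}, and the probes are derandomized by a potential as in~\cite{ES73}.
The outer loop follows the zooming method of quantized control~\cite{BL00}.
That the dimension of a model set governs the number of generic measurements needed is familiar from~\cite{SYC91,Sontag02}.

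\section{Mathematical Preliminaries}

We begin with the class of switching signals and the notion of stability.
Let $k_\sigma(s,t)$ be the number of times $t'\in(s,t]$ with $\sigma_{t'}\ne\sigma_{t'-1}$.

\begin{definition}[\cite{HM99}]
Fix $\tau>0$ and an integer $k_0\ge1$. A finite or infinite signal $\sigma$ is \emph{admissible}, with \emph{average dwell time} $\tau$, if $k_\sigma(s,t)\le k_0+(t-s)/\tau$ for all $s\le t$.
\end{definition}

A \emph{policy} chooses $u_t$ as an arbitrary function of $y_0,\dots,y_t$. It may depend on the collection and on $\kappa,\lambda,\tau,k_0$.
Write $\omega_0=|x_0,\eta_0|$ and $\omega_s=|w_{s-1},\eta_s|$ for $s\ge1$.

\begin{definition}
A policy \emph{stabilizes the collection with gain $\Gamma$} if, for every admissible $\sigma$, every initial state and all disturbances,
\begin{equation}\label{eq:iss}
|x_t,u_t|\le\Gamma\max_{0\le s\le t}\rho^{(t-s)/8}\,\omega_s\qquad\text{for all }t\ge0.
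\end{equation}
\end{definition}

We measure the size of an infinite collection by covering numbers.

\begin{definition}
Let $N(\delta)$ be the least size of a subcollection such that every mode has a representative in it whose matrices $A,B,C$ each differ from its own by at most $\delta$ in norm. The (lower) \emph{box dimension} of the collection is $\liminf_{\delta\to0}\log N(\delta)/\log(1/\delta)$.
\end{definition}

A finite collection has box dimension zero, and a Lipschitz image of a bounded subset of $\RR^p$ has box dimension at most $p$.
Our last tool says that the first few delays of a sequence are quantitatively independent.

\begin{lemma}\label{lem:conv}
Let $1\le n\le L$ be integers and $0<\theta\le1$. Let $f_0,\dots,f_{3L-3}\in[-1,1]$ satisfy $\max_{t<L}|f_t|\ge\theta$, and put $f_t=0$ for $t<0$. Then every real polynomial $\phi$ of degree less than $n$ satisfies
\[
\sum_{t=0}^{3L-3}\Big|\sum_s\phi_sf_{t-s}\Big|\ge\big(\theta(8L)^{-n}\big)^3\norm{\phi}_1 .
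\]
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}.

\section{Linear System Identification}\label{sec:id}

This section describes what can be learned while one candidate controller, possibly a destabilizing one, is in the loop.

\subsection{Problem setup}

The matched loop of mode $i$ has state matrix
$\widetilde A_i=\begin{bmatrix}A_i+B_iD_iC_i&B_iH_i\\G_iC_i&F_i\end{bmatrix}$.

\begin{assumption}\label{as:main}
We have $0<\lambda\le1$ and $\kappa\ge\max\{4,1/\lambda\}$. For every mode $i$, the matrices $A_i,B_i,C_i,D_i,F_i,G_i,H_i$ have norm at most $\kappa$, and $\|\widetilde A_i^{\,t}\|\le\kappa\rho^t$ for all $t\ge0$.
\end{assumption}

Any finite collection with stable matched loops satisfies this for some $\kappa$ and $\lambda$. Note that $\tau_0>1$.

\paragraph{Rescaled units.}
Multiply $x_t,\xi_t,u_t,y_t,v_t,\eta_t$ by $\rho^{-t/2}$, and $w_t,\zeta_t$ by $\rho^{-(t+1)/2}$.
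The new signals obey \eqref{eq:plant} and \eqref{eq:ctrl} with $A_i,B_i,F_i,G_i$ multiplied by $\rho^{-1/2}$.
The seven matrices of each mode now have norm at most $2\kappa$, and $\|\widetilde A_i^{\,t}\|\le\kappa\rho^{t/2}$.
Lemma~\ref{lem:basic}, the propositions and the algorithms use these units and assume $\tau\ge4\tau_0$.
The theorems are stated in the original units.

A \emph{record} of length $\ell$ is a sequence $z=(u_t,y_{t+1})_{0\le t<\ell}$.
Let $\cV_i^\ell$ be the space of records that mode $i$ produces from $x_0=0$ without disturbances. It has dimension $\ell d_u$.
The \emph{delay} $S$ prepends a zero entry to a record and drops the last entry. It preserves $\cV_i^\ell$.

\begin{lemma}\label{lem:basic}
There is a universal constant $c_0\ge12$ such that the following hold with $M=\kappa^{c_0}$.
\begin{enumerate}[label=(\alph*)]
\item Every trajectory of a matched loop on $[0,\ell]$ satisfies $|x,\xi,u,y|\le M|x_0,\xi_0,w,\eta,v,\zeta|$.
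\item For admissible $\sigma$ and any input, every trajectory of \eqref{eq:plant} satisfies, for $s\le t$,
\[
\norm{x_t}\le M\kappa^{\min\{k_0,\,k_\sigma(s,t)\}}\,\big|x_s,(u_{t'},y_{t'},w_{t'},\eta_{t'})_{s\le t'<t}\big|.
\]
\item For each $i$ there is a linear projection $\Pi_i$ of the records of each length $\ell$ onto $\cV_i^\ell$ that commutes with truncation and with $S$. Both $\Pi_i$ and $R_i:=I-\Pi_i$ have norm at most $M$ with respect to $|\cdot|$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. We regard $R_iz$ as the prediction error of model $i$ on the record $z$.

\subsection{Identification from a finite collection of paths}

Let the modes be indexed by $[N]$. Fix an integer $r\ge1$, which trades dwell time against gain; the choice $r=1$ suffices for finite collections. Set
\begin{equation}\label{eq:const}
\begin{gathered}
\Lambda=M^{33},\qquad h=\lceil32\lambda^{-1}\log\Lambda\rceil,\qquad m=3r+\lfloor\log_2\min\{N,h\}\rfloor,\qquad q=(8Nmh)^{-2},\\
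\Delta=2M\kappa^{k_0},\qquad \bar d=\min\{N^2,d\},\qquad X_0=\Delta M^{28r}\,\bar d^{1/2}q^{-2/r}.
\end{gathered}
\end{equation}
Then $h\asymp\tau_0$. Since $\tau_0\le\kappa^2$, we also have $8h\le8456\,c_0\kappa^2\le M$.

The models need not be distinguishable, so we compare them by how long they behave alike.

\begin{definition}
The \emph{agreement time} $g(i,j)$ is the largest $L\in\{0,\dots,h\}$ such that $|R_jz|\le M^{-3}|z|$ for all $z\in\cV_i^\ell$ and all $1\le\ell\le L$.
\end{definition}

Thus $g(i,i)=h$. We do not need $g$ to be symmetric.
If two modes disagree early, only very special probes allow both to explain the data.

\begin{proposition}\label{prop:critical}
Let $g(i,i')<L\le h$, $\ell=3L-2$, $n=\min\{L,r\}$ and $j\in[N]$.
There is an $n$-dimensional \emph{critical subspace} $U=U(i,i',j,L)\subset\RR^{\ell d}$, with orthogonal projection $P_U$, that has the following property.
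Let $(u,y,\xi)$ be a trajectory of controller $j$ on $[0,\ell]$ with $\xi_0=0$ and probes $a=(v,\zeta)$.
If each of the modes $i$ and $i'$ can produce $y$ from $u$ with $|x_0,w,\eta|\le1$, then $\norm{P_Ua}_2\le M^{25n}$.
\end{proposition}

\begin{proof}[Proof sketch.]
Take a record of mode $i$ that mode $i'$ predicts badly. By Lemma~\ref{lem:conv}, its delays span an $n$-dimensional space of such records.
Data explained by both modes therefore lie near a subspace of codimension $n$ in $\cV_i^\ell$, and the controller equations transfer this constraint to the probes.
Appendix~\ref{app:critical} has the details.
\end{proof}

\paragraph{Trials and blocks.}
Time is divided into \emph{trials} $e=0,1,\dots$, which start at times $0=t_0<t_1<\cdots$ and have scales $X_e=X_0\Lambda^e$.
In trial $e$ we run one controller from $\xi_{t_e}=0$ with probe sequence $X_ea$, where $a\in\RR^{3hd}$ is chosen at time $t_e$ and $\norm a_2\le1$.
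The trial ends at the first $t>t_e$ at which either the \emph{alarm}
\begin{equation}\label{eq:alarm}
|y_t,\xi_t|>M^{30}X_e
\end{equation}
sounds or $t=t_e+3h$. This time is $t_{e+1}$, and the input at that time belongs to the next trial.
The \emph{level} of the trial is $L_e=\lceil(t_{e+1}-t_e)/3\rceil\in[h]$.

A \emph{block} is a run of trials with the same controller, ended as soon as their levels sum to at least $r$.
The level $L$ of a block is the smallest level of its trials, and the block is \emph{full} if $L=h$.
A block has at most $\lceil r/L\rceil$ trials and lasts at most $3(r+h)$ steps.

\paragraph{Paths and weights.}
A \emph{path} is an admissible sequence $\pi=(\pi_0,\dots,\pi_t)$ of modes.
An \emph{explanation} of $\pi$ is a choice of $(x_0,w,\eta)$ with $|x_0,w,\eta|\le1$ for which \eqref{eq:plant}, with $\sigma=\pi$, maps the applied inputs to the observed $y_0,\dots,y_t$.
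A path is \emph{consistent} if it has an explanation. Initial segments of consistent paths are consistent.
Applying Lemma~\ref{lem:basic}(b) to a difference of trajectories shows that
\begin{equation}\label{eq:diam}
\text{the states in two explanations of the same path differ by at most }\Delta.
\end{equation}

At time $0$, each consistent path has weight $1$.
Suppose that a block occupies $[s,s']$, and let $\pi$ be consistent at time $s'$.
We call $\pi$ \emph{regular} in this block if it is constant on $[s,s']$ and has an explanation with $\norm{x_{t_e}}\le X_e$ for all trials $e$ of the block. Its weight is
\begin{equation}\label{eq:weight}
W(\pi)=W(\pi_0,\dots,\pi_s)\times\begin{cases}1&\text{if $\pi$ is regular},\\ q^{1+k_\pi(s,s')}&\text{otherwise.}\end{cases}
\end{equation}
Let $W_s$ be the total weight of the consistent paths at time $s$.
Mode $i$ is \emph{heavy} in the block if the regular paths ending in $i$ have total weight at least $qW_s$.

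\begin{proposition}\label{prop:probe}
Suppose that $W_s>0$ at the start of a block, and fix its controller. The probes of each trial can be chosen from the past data so that, whatever outputs are observed, any two heavy modes $i,i'$ satisfy $g(i,i')\ge L$, where $L$ is the level of the block.
\end{proposition}

The number of models affects the amplitude $X_0$ of this experiment, but not the bound on its duration. The number of paths affects neither.

\begin{proof}[Proof sketch.]
By \eqref{eq:diam}, a path determines the state up to an error much smaller than the probe.
Proposition~\ref{prop:critical} then confines the probes that keep a disagreeing pair of paths consistent to a thin cylinder.
Averaging over pairs gives one probe that avoids almost all cylinders, counted by weight.
Appendix~\ref{app:probe} has the details.
\end{proof}

\section{Algorithm for switching control of a changing plant}

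\subsection{Instability detection}\label{sec:detect}

Without observability, the outputs do not determine the hidden transient. We therefore use the alarm \eqref{eq:alarm} only as evidence about agreement times.

\begin{proposition}\label{prop:alarm}
If $1\le\ell\le6g(i,j)$, then every trajectory of mode $i$ under controller $j$ on $[0,\ell]$ satisfies
\[
|x,\xi,y|\le M^{30}|x_0,\xi_0,w,\eta,v,\zeta|.
\]
Consequently, if a block with controller $j$ has level $L<h$, then $2g(i,j)<L$ for every heavy mode~$i$.
\end{proposition}

\begin{proof}[Proof sketch.]
For $g(i,j)$ steps the loop is a small perturbation of the matched loop $j$, which gives a bound $M^5$. Six such intervals give $M^{30}$.
Appendix~\ref{app:alarm} has the details.
\end{proof}

\subsection{Main algorithm and guarantees}\label{sec:main}

The supervisor keeps a list $\cL$ of modes. It uses the controller whose model agrees longest with a majority of the list, as measured by
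\[
\mu(j)=\max\big\{L\in\{0,\dots,h\}:\ g(i,j)\ge L\text{ for more than half of the }i\in\cL\big\}.
\]

\begin{algorithm}[ht]
\caption{Supervisor for disturbances of size at most one}\label{alg:inner}
\begin{algorithmic}[1]
\State Throughout, halt as soon as an output leaves no consistent path.
\State Read $y_0$, initialize the weights, and set $\cL\gets[N]$.
\Loop
\State Choose $j\in\cL$ maximizing $\mu(j)$.
\State Run a block with controller $j$ and the probes of Proposition~\ref{prop:probe}.
\State Update the weights by \eqref{eq:weight}, and delete from $\cL$ all modes that are not heavy.
\State If $\cL=\emptyset$, set $\cL\gets[N]$. \Comment{A new \emph{round} begins; the weights are kept.}
\EndLoop
\end{algorithmic}
\end{algorithm}

An outer loop removes the need to know the size of the disturbances. Put
\[
\Gamma_0=X_0\Lambda^{32mk_0},\qquad T=\lceil8\lambda^{-1}\log(\Delta\Gamma_0)\rceil,\qquad K=\rho^{-3T/8}.
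\]

\begin{algorithm}[ht]
\caption{Supervisor for arbitrary disturbances}\label{alg:outer}
\begin{algorithmic}[1]
\State Apply $u_t=0$ until the first time $T_0$ with $y_{T_0}\ne0$.
\For{stages $n=0,1,2,\dots$}
\State Start Algorithm~\ref{alg:inner} afresh at time $T_n$, measuring signals in units of $\nu_n=K^n\norm{y_{T_0}}$.
\State Stop it at time $T_n+T$, or earlier if it halts. Call this time $T_{n+1}$.
\State Leave the choice of $u_{T_{n+1}}$ to the following stages.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:finite}
There is a universal constant $c$ with the following property.
Consider $N$ modes satisfying Assumption~\ref{as:main}, let $r,k_0\ge1$ be integers, and put $\bar m=r+\log\min\{N,\tau_0\}$.
If $\tau\ge c\,\tau_0\bar m$, then Algorithm~\ref{alg:outer} stabilizes the collection with gain
\[
\Gamma=\min\{N^2,d\}^3\,N^{24/r}\,\kappa^{ck_0\bar m}.
\]
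In particular, $r=1$ works for every $\tau\ge c\,\tau_0(1+\log\tau_0)$, whatever $N$ and the dimensions are, with gain at most $N^{30}\kappa^{ck_0(1+\log\tau_0)}$.
\end{theorem}

\begin{proof}[Proof sketch.]
Each trial multiplies the scale by $\Lambda=\kappa^{O(1)}$, so we must count trials.
By Propositions~\ref{prop:probe} and~\ref{prop:alarm}, within a round the blocks that are not full halve the list and, except for the last block, double in level. They contain at most $m$ trials.
A round that ends quickly divides the total weight by about $q^{-1/2}$.
A switch divides the weight of the true path by at most $q^{-3}$, in an amortized sense.
The number $q$, and with it $N$, cancels from this comparison, so each switch pays for a constant number of short rounds.
Appendix~\ref{app:main} has the details.
\end{proof}

Large $r$ makes the gain grow slowly with $N$. This allows us to approximate an infinite collection by a finite one and absorb the error.

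\begin{theorem}\label{thm:dim}
There is a universal constant $c$ with the following property.
Consider a collection of box dimension at most $p$ that satisfies Assumption~\ref{as:main}.
If $\tau\ge c\,\tau_0(1+p+\log\tau_0)$, then for every $k_0$ some policy stabilizes the collection with finite gain.
\end{theorem}

\begin{proof}[Proof sketch.]
For $r$ proportional to $p+1$, the gain for a suitable $\delta$-net is $O(\delta^{-1/2})$. For small $\delta$, a small-gain argument absorbs the model error $\delta$.
Appendix~\ref{app:dim} has the details.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

The next result applies to all policies, including those that know the possible switching times and ignore the candidate controllers.
Say that a collection \emph{defeats period $n$} if, for every policy, there are a unit initial state and a signal that switches only at multiples of $n$ for which the state is unbounded, with $w=\eta=0$.
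Such signals are admissible whenever $\tau\le n$.

\begin{theorem}\label{thm:lower}
Let $0<\lambda\le1$ and $\kappa\ge\max\{4,1/\lambda\}$. Collections of the following kinds exist and satisfy Assumption~\ref{as:main}.
\begin{enumerate}[label=(\alph*)]
\item For $N\ge2$: at most $N$ modes that defeat a period of at least $\tau_0\lfloor\log_2\min\{N,1+\tau_0\}\rfloor$.
\item For each integer $p\ge1$: a collection of box dimension $p$ that defeats a period of at least $p\tau_0/2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch.]
In (a), a pulse circulates through amplifiers of unknown sign. They are separated by unobserved delays of doubling length, so each sign is revealed just after it is needed.
In (b), the unknown input direction is orthogonal to the first $p$ inputs after each switch.
Appendix~\ref{app:lower} has the details.
\end{proof}

Define the \emph{critical dwell time} of a class of collections as the infimum of those $\tau$ for which every collection in the class can be stabilized with finite gain, for every $k_0$.
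Theorems~\ref{thm:finite}--\ref{thm:lower} determine its order.

\begin{corollary}\label{cor:law}
Fix $\kappa,\lambda$ as in Assumption~\ref{as:main}, and consider the collections satisfying it, in all dimensions. The critical dwell time is
\begin{align*}
&\asymp\tau_0\log\big(1+\min\{N,\tau_0\}\big)&&\text{for collections of at most $N$ modes, $N\ge2$},\\
&\asymp\tau_0\big(p+\log(1+\tau_0)\big)&&\text{for collections of box dimension at most $p$, $p\ge0$}.
\end{align*}
\end{corollary}

For the second lower bound, take the better of Theorem~\ref{thm:lower}(a) with $N\ge1+\tau_0$ and, when $p\ge1$, Theorem~\ref{thm:lower}(b) with $\lfloor p\rfloor$.

\subsection{Implications for estimator-based supervisory control}

A classical multi-estimator has one observer for each model.
After the plant switches, even the observer of the new model may carry an error comparable to the state, which hides fine differences between models.
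Our supervisor in effect has one observer for each path, and the observer of the true path stays accurate through the switch.
Corollary~\ref{cor:law} shows the benefit. Once $N$ exceeds $\tau_0$, adding finitely many models with the same $\kappa,\lambda$ does not change the order of the worst-case dwell time, whereas each continuous parameter can cost order $\tau_0$.

The number of models does have to appear in a dimension-free gain.

\begin{remark}\label{rem:gain}
Take $x_{t+1}=2x_t+u_t^i+w_t$ and $y_t=x_t$, where $u_t\in\RR^N$ and the coordinate $i$ is fixed but unknown.
Feed the outputs $y_t=2^t$ to a policy with gain $\Gamma$, and let $V_t=N+\sum_{s<t}\norm{u_s}^2$.
Every mode $i$ produces these outputs with $x_0=1$ and $w_s=-u_s^i$.
Choosing the best $i$ in \eqref{eq:iss} gives $\max\{4^t,\norm{u_t}^2\}\le\Gamma^2V_t/N$.
If $\Gamma^2\le N$, then $V_{t+1}\le2V_t$ and $4^t\le2^tN$ for all $t$, which is impossible.
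So $\Gamma>\sqrt N$, and an analysis that charges the full gain at each switch cannot be uniform in $N$.
\end{remark}

The bound \eqref{eq:iss} holds for every disturbance sequence. Under the Gaussian noise of~\cite{SJ24}, it therefore gives $\sup_t\EE\norm{x_t}^2<\infty$.
It also survives, with gain $2\Gamma$, arbitrary time-varying errors of size $1/(5\Gamma)$ in the plant matrices (Appendix~\ref{app:dim}).

The method has costs.
The certified tolerance to model error shrinks polynomially in $N$, and the probes must be allowed to be large compared with the noise.
With $\kappa,\lambda,k_0,r$ fixed, a stage lasts $O(\log N)$ steps and may involve $N^{O(\log N)}$ paths.
Finally, the supervisor does not name the active mode, which may be unidentifiable under Assumption~\ref{as:main}.

\section{Conclusion}

Under Assumption~\ref{as:main}, we have found the order of the worst-case average dwell time at which deterministic output feedback can stabilize a linear plant with hidden switching.
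Beyond the classical scale $\tau_0$, it is governed by two effects:
\begin{enumerate}[wide,labelindent=3pt,label=\arabic*)]
\item information about a new mode can arrive at logarithmically many time scales;
\item each dimension of the model set can cost one further amplification of the state.
\end{enumerate}
Neither effect grows without bound with the cardinality of a finite collection or with the order of the plant.
We leave open whether the same dwell time can be attained with computation polynomial in $N$, and whether an analogous law holds for nonlinear plants.

\appendix

\section{Proofs of Lemmas~\ref{lem:conv} and~\ref{lem:basic}}\label{app:lemmas}

\paragraph{Lemma~\ref{lem:conv}.}
Let $Q(s)=(s-\alpha)P(s)$ be a complex polynomial of degree at most $3L-3$.
If $|\alpha|\le1$, the identity $P_k=\sum_{l>k}\alpha^{l-k-1}Q_l$ gives $|P_k|\le\norm Q_1$.
If $|\alpha|>1$, the identity $P_k=-\sum_{l\le k}\alpha^{l-k-1}Q_l$ gives $|P_k|\le\norm Q_1/|\alpha|$.
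In both cases $\norm Q_1\ge(1+|\alpha|)\norm P_1/(8L)$.
Factor a polynomial $\psi$ of degree less than $n$ into linear terms. Since $\norm\cdot_1$ is submultiplicative, we obtain
\begin{equation}\label{eq:product}
\norm{\psi P}_1\ge(8L)^{1-n}\norm\psi_1\norm P_1\qquad\text{if }\deg(\psi P)\le3L-3 .
\end{equation}

Put $\delta=\theta(8L)^{-n}$, $\beta=\delta^{1/L}<1$, $\psi(s)=\phi(\beta s)$ and $P(s)=\sum_{t\le2L-2}f_t\beta^ts^t$.
Then $\deg(\psi P)\le3L-3$ and $\norm P_1\ge\theta\beta^{L-1}$.
The omitted terms satisfy $\sum_{t=2L-1}^{3L-3}|f_t|\beta^t\le L\delta\beta^{L-1}$.
By \eqref{eq:product},
\[
\sum_{t=0}^{3L-3}\beta^t\Big|\sum_s\phi_sf_{t-s}\Big|\ge\norm\psi_1\beta^{L-1}\big(\theta(8L)^{1-n}-L\delta\big)=7L\delta\beta^{L-1}\norm\psi_1 .
\]
The lemma follows from $\beta^t\le1$, $\beta^{L-1}\ge\delta$ and $\norm\psi_1\ge\beta^{n-1}\norm\phi_1\ge\delta\norm\phi_1$. \qed

\paragraph{Lemma~\ref{lem:basic}.}
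Since $\kappa\ge4$ and $\sum_{t\ge0}\rho^{t/4}\le1+4/\lambda\le5\kappa$, it suffices to prove each bound with a fixed polynomial in $\kappa$ and this sum in place of $M$.

(a) The state $(x,\xi)$ evolves by $\widetilde A_i$ with forcing $(B_i(D_i\eta+v)+w,\ G_i\eta+\zeta)$.
Sum the bound $\|\widetilde A_i^{\,t}\|\le\kappa\rho^{t/2}$, and then read off $y$ and $u$.

(b) With $i=\sigma_t$ and $C_ix_t=y_t-\eta_t$, we have the identity
\[
\begin{bmatrix}x_{t+1}\\0\end{bmatrix}=\widetilde A_i\begin{bmatrix}x_t\\0\end{bmatrix}+\begin{bmatrix}B_iu_t-B_iD_i(y_t-\eta_t)+w_t\\-G_i(y_t-\eta_t)\end{bmatrix}.
\]
For $s\le s'\le t$, splitting at the switches gives
\[
\|\widetilde A_{\sigma_{t-1}}\cdots\widetilde A_{\sigma_{s'}}\|\le\kappa^{1+k_\sigma(s',t)}\rho^{(t-s')/2}\le\kappa^{1+\min\{k_0,k_\sigma(s,t)\}}\rho^{(t-s')/4},
\]
because $\kappa^{1/\tau}\le\rho^{-1/4}$. Sum over $s'$.

(c) Given a record $z=(u,y)$, put $y_0=0$.
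Run the matched loop $i$ from the zero state, without disturbances, with probes $v_t=u_t-D_iy_t$ and $\zeta_t=-G_iy_t$.
Let $\Pi_iz\in\cV_i^\ell$ be the record of this run.
The map is linear, causal and time-invariant, so it commutes with truncation and with $S$.
If $z\in\cV_i^\ell$, induction on $t$ shows that the controller state stays zero and the run reproduces $z$.
The norm bounds follow as in (a). \qed

\section{Proof of Proposition~\ref{prop:critical}}\label{app:critical}

We use $8L\le M$, $\ell\le M$, and $|z|\le\norm z_2\le M|z|$ for records and probe sequences of length $\ell$.

\paragraph{Step 1: one badly predicted record.}
Since $g(i,i')<L$, there are $\ell'\le L$ and $z\in\cV_i^{\ell'}$ with $|z|=1$ and $|R_{i'}z|>M^{-3}$.
Pad $z$ with zeros to length $\ell$ and apply $\Pi_i$.
The result $z^*\in\cV_i^\ell$ extends $z$ and has $|z^*|\le M$.
Moreover, $R_{i'}z^*$ extends $R_{i'}z$, and $|R_{i'}z^*|\le M^2$.
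Take the input or the output component of $M^{-2}R_{i'}z^*$ along a suitable unit vector.
This gives a scalar sequence with $|f_t|\le1$ and $\max_{t<L}|f_t|\ge M^{-5}$.

\paragraph{Step 2: many badly predicted records.}
For $\phi\in\RR^n$ let $z^\phi=\sum_{s<n}\phi_sS^sz^*\in\cV_i^\ell$, so that $|z^\phi|\le M\norm\phi_1$.
Since $R_{i'}$ commutes with $S$, Lemma~\ref{lem:conv} gives
\[
|R_{i'}z^\phi|\ge M^2\ell^{-1}M^{-3(5+n)}\norm\phi_1\ge M^{1-18n}\norm\phi_1\ge M^{-18n}|z^\phi| .
\]
In particular, $\phi\mapsto z^\phi$ is injective.
So the restriction of $R_{i'}$ to $\cV_i^\ell$ has at least $n$ singular values that are at least $M^{-19n}$.
Let $\cV'\subset\cV_i^\ell$ be the orthogonal complement of its top $n$ right singular vectors.
Then $\dim\cV'=\ell d_u-n$, and every $z\in\cV_i^\ell$ is within Euclidean distance $M^{19n}\norm{R_{i'}z}_2$ of $\cV'$.

\paragraph{Step 3: passing to the probes.}
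For a record $z=(u,y)$ and $\xi=(\xi_1,\dots,\xi_\ell)$, define
\[
\Psi(z,\xi)=\big(u_t-H_j\xi_t-D_jy_t,\ \ \xi_{t+1}-F_j\xi_t-G_jy_t\big)_{0\le t<\ell},
\]
with the convention $y_0=0$, $\xi_0=0$.
The space $\Psi(\cV'\times\RR^{\ell d_\xi})$ has dimension at most $\ell d-n$.
Let $U$ be an $n$-dimensional subspace orthogonal to it.

Now take a trajectory as in the statement, with record $z$.
Subtract the response of the matched loop $i$, with zero initial controller state and no probes, to the data $(x_0,w,\eta)$ with which mode $i$ produces $y$.
By Lemma~\ref{lem:basic}(a), $\norm{y_0}\le M$ and $|z-z^i|\le M$ for some $z^i\in\cV_i^\ell$.
Likewise $|z-z^{i'}|\le M$ for some $z^{i'}\in\cV_{i'}^\ell$.
Hence $|R_{i'}z^i|=|R_{i'}(z^i-z^{i'})|\le2M^2$.
By Step 2, some $z'\in\cV'$ satisfies $|z-z'|\le M+2M^{19n+3}\le M^{23n}$.
The controller equations and $\norm{y_0}\le M$ now give $|a-\Psi(z',\xi)|\le(1+2\kappa)M^{23n}$.
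Since $P_U\Psi(z',\xi)=0$, we get $\norm{P_Ua}_2\le M^{23n+2}\le M^{25n}$. \qed

\section{Proof of Proposition~\ref{prop:probe}}\label{app:probe}

\paragraph{Step 1: a potential.}
Let $j$ be the controller, $Z=3q^{-2/r}$ and $n(L)=\min\{L,r\}$.
Consider an ordered pair $(\pi,\pi')$ of paths that are consistent at the start $s$ of the block and end in modes $(i,i')$.
At a later time, call the pair \emph{alive} if the constant extensions of both paths are consistent.
Its \emph{score} is the sum of $n(L_e)$ over the completed trials $e$ of the block with $L_e>g(i,i')$. Put
\[
\Phi=\sum_{(\pi,\pi')\text{ alive}}W(\pi)W(\pi')Z^{\mathrm{score}(\pi,\pi')} .
\]
Initially $\Phi=W_s^2$. We will choose the probes so that each trial at most doubles $\Phi$.

\paragraph{Step 2: cylinders.}
Consider the start of trial $e$, an alive pair, and a level $L$ with $g(i,i')<L\le h$.
Call $a\in\RR^{3hd}$ \emph{bad} for $(\pi,\pi',L)$ if some sequence of $3L-2$ further outputs leaves the pair alive, when controller $j$ runs with probes $X_ea$ and the alarm is ignored.
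The set of bad vectors is determined by the data up to time $t_e$.

Suppose that $a$ and $a'$ are both bad, and subtract the corresponding trajectories.
The difference is a trajectory of controller $j$ from the zero state with probes $X_e(a-a')$.
The two explanations that extend $\pi$ restrict to explanations of the same path and the same data up to time $t_e$.
By \eqref{eq:diam}, mode $i$ produces the difference from an initial state of norm at most $\Delta$, with disturbances of norm at most $2\le\Delta$.
The same holds for mode $i'$.
Embed $U=U(i,i',j,L)$ in $\RR^{3hd}$ by padding with zeros. Proposition~\ref{prop:critical} gives
\[
\norm{P_U(a-a')}_2\le\varepsilon:=\Delta M^{25r}/X_0 .
\]
So all bad vectors lie in a cylinder $\mathcal C(\pi,\pi',L)=\{a:\norm{P_U(a-a_0)}_2\le\varepsilon\}$, for some $a_0$.

\paragraph{Step 3: choosing the probe.}
For the fixed $j$, the span of all critical subspaces has dimension $n_*\le\min\{N^2h^2,3hd\}\le M^2\bar d$.
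If $n_*=0$, there are no cylinders and we take $a=0$.
Otherwise, draw $a$ from the centered Gaussian on this span with covariance $I/(2n_*)$, conditioned on $\norm a_2\le1$.
The conditioning event has probability at least $1/2$ by Markov's inequality.
Before conditioning, the coordinates of $P_Ua$ in an orthonormal basis of $U$ are independent, with densities at most $\sqrt{n_*/3}$. Hence
\[
\Pr\big(a\in\mathcal C(\pi,\pi',L)\big)\le2\big(2\varepsilon\sqrt{n_*/3}\big)^{n(L)}\le(3\varepsilon\sqrt{n_*})^{n(L)} .
\]
By \eqref{eq:const}, $3\varepsilon\sqrt{n_*}\,Z\le9M^{1-3r}\le1/h$. It follows that
\begin{equation}\label{eq:next}
\sum_{(\pi,\pi')\text{ alive}}W(\pi)W(\pi')Z^{\mathrm{score}(\pi,\pi')}\Big(1+\sum_{g(i,i')<L\le h}Z^{n(L)}\mathbf 1\{a\in\mathcal C(\pi,\pi',L)\}\Big)
\end{equation}
has expectation at most $2\Phi$. Fix an $a$ in the unit ball for which \eqref{eq:next} is at most $2\Phi$.

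A trial of level $L$ lasts at least $3L-2$ steps.
So if a pair with $g(i,i')<L$ survives it, then $a\in\mathcal C(\pi,\pi',L)$.
Thus \eqref{eq:next} bounds the new potential, whatever outputs occur.

\paragraph{Step 4: conclusion.}
A block has at most $r$ trials, so $\Phi\le2^rW_s^2$ at its end.
Suppose that $i,i'$ are heavy and that $g(i,i')$ is less than the level of the block.
Every pair of regular paths ending in $(i,i')$ is the constant extension of an alive pair with the same weights, whose score is $\sum_e\min\{L_e,r\}\ge r$.
Hence $\Phi\ge q^2W_s^2Z^r=3^rW_s^2$, a contradiction. \qed

\section{Proof of Proposition~\ref{prop:alarm}}\label{app:alarm}

\paragraph{Part 1.}
Normalize so that $|x_0,\xi_0,w,\eta,v,\zeta|\le1$, and first suppose that $\ell\le g(i,j)$.
Let $(\bar u,\bar y)$ be the response of the matched loop $i$ to $(x_0,w,\eta)$, with zero initial controller state and no probes. Then $|\bar u,\bar y|\le M$.
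The record $z$ of $(u-\bar u,y-\bar y)$ lies in $\cV_i^\ell$, and $y_0=\bar y_0$.
Write $\Pi_jz=(u',y')$ and $y_0'=0$. By the definition of $g$,
\[
|u-u',y-y'|\le b:=M+M^{-3}|z| .
\]
The signals $(u',y',\xi)$ form a trajectory of the matched loop $j$, with zero initial plant state, no disturbances, and probes
\[
v'=v+(u'-u)+D_j(y-y'),\qquad\zeta'=\zeta+G_j(y-y').
\]
These have size at most $1+(1+2\kappa)b\le Mb$, so Lemma~\ref{lem:basic}(a) gives $|u',y',\xi|\le M^2b$. Therefore
\[
|z|\le M^2b+M^{-3}|z|\le M^3+\tfrac12|z| .
\]
Thus $|z|\le2M^3$, $b\le2M$ and $|u,y,\xi|\le M^4$.
Lemma~\ref{lem:basic}(b) for a constant signal gives $|x|\le M^5$.
For $\ell\le6g(i,j)$, apply this bound successively on at most six intervals of length at most $g(i,j)$.

\paragraph{Part 2.}
A block of level $L<h$ contains a trial $e$ of length $\ell\le3L<3h$, which must have ended in an alarm.
If $i$ is heavy, some regular path ends in $i$.
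Its explanation exhibits the trial as a trajectory of mode $i$ under controller $j$ whose initial state, disturbances and probes have size at most $X_e$.
By Part 1, the alarm forces $\ell>6g(i,j)$. Hence $2g(i,j)<L$. \qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:main}

We have $h\asymp\tau_0$ and $m\asymp\bar m$, so we may assume $\tau\ge7mh$, which implies $\tau\ge4\tau_0$.
We work in rescaled units.
Steps 1--4 prove that, for any output sequence, Algorithm~\ref{alg:inner} satisfies
\begin{equation}\label{eq:inner}
|u_t,y_t|\le\Gamma_0\rho^{-t/4}\qquad\text{at every time $t$ at which a consistent path exists.}
\end{equation}

\paragraph{Step 1: in any round, the completed blocks that are not full contain at most $m$ trials.}
The block that empties the list, if there is one, has at most $r$ trials.
Number the other completed blocks of the round $1,2,\dots$, with levels $L^{(b)}$ and controllers $j_b$.

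Suppose that block $b\ge2$ is not full, and take a mode $i$ that is in the list after it.
Both $i$ and $j_b$ were heavy in block $b-1$, and $i$ is heavy in block $b$.
Propositions~\ref{prop:probe} and~\ref{prop:alarm} give
\[
L^{(b-1)}\le g(i,j_b)<L^{(b)}/2 .
\]
So the numbered blocks that are not full are the first $b_0$ of them, for some $b_0\ge0$, and they satisfy $2^b-1\le L^{(b)}\le h-1$. In particular, $2^{b_0}\le h$.

Each of these blocks also at least halves the list.
Indeed, suppose that more than half of $\cL$ is heavy in block $b$.
By Proposition~\ref{prop:probe}, any heavy $j\in\cL$ has $\mu(j)\ge L^{(b)}$, so $\mu(j_b)\ge L^{(b)}$.
Two majorities intersect, so some heavy $i$ has $g(i,j_b)\ge L^{(b)}$. This contradicts Proposition~\ref{prop:alarm}.
Hence $2^{b_0}\le N$.
The number of trials in question is at most
\[
r+\sum_{b=1}^{b_0}\Big(\frac r{2^b-1}+1\Big)\le3r+b_0\le m .
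\]

\paragraph{Step 2: short rounds lose weight.}
In one block, a path has at most one regular continuation.
The factors in \eqref{eq:weight} of all its other continuations sum to at most $q(1+Nq)^{3(r+h)}\le3q$, because $3(r+h)Nq\le2mhNq\le1$.
So the total weight of the descendants of any set of paths grows by a factor of at most $1+3q$ per block.

Call a path \emph{exceptional} in a block if it is not regular, or if it is regular and ends in a mode that is not heavy.
If the block starts at $s$, the exceptional paths have total weight at most $(N+3)qW_s$.
Every consistent path at the end of a round descends from a path that was exceptional in some block of that round.
Otherwise it would be constant throughout the round, and its mode would never have left the list.

Call a finished round \emph{short} if it has at most $2m$ trials.
A short round with $b$ blocks multiplies the total weight by at most
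\begin{equation}\label{eq:drop}
b(N+3)q(1+3q)^{b}\le8Nmq(1+3q)^b\le q^{1/2}(1+3q)^b .
\end{equation}

\paragraph{Step 3: a consistent path keeps its weight.}
Fix a path $\pi$ that is consistent at time $t$ and has $k$ switches, and fix an explanation of it.
For $t_e\le t$, let $Y_e=\max\{X_e,\norm{x_{t_e}}\}$ and $Q_e=\log_\kappa(Y_e/X_e)$. Then $Q_0=0$.
On $[t_e,t_{e+1})$, up to time $t$, we have $|y,\xi|\le M^{30}Y_e$.
This follows from the output equation at time $t_e$ and from the absence of an alarm afterwards. By \eqref{eq:ctrl},
\begin{equation}\label{eq:trial}
|u,y|\le M^{31}Y_e=M^{31}\kappa^{Q_e}X_e
\end{equation}
at those times.
If $t_{e+1}\le t$, put $k_e'=k_\pi(t_e,t_{e+1})$. Lemma~\ref{lem:basic}(b) gives $\norm{x_{t_{e+1}}}\le M^{32}\kappa^{k_e'}Y_e$.
As $X_{e+1}=M^{33}X_e$, we get $Q_{e+1}\le\max\{0,Q_e+k_e'-1\}$, and so
\[
Q_{e+1}+\mathbf 1\{Q_{e+1}>0\}\le Q_e+k_e' .
\]
Summing shows that $Q_e\le k$ for all $e$, and that at most $k$ trials have $Q_e>0$.
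A block in which the initial segment of $\pi$ is not regular contains a switch or one of these trials.
There are at most $2k$ such blocks.
By \eqref{eq:weight}, the initial segment of $\pi$ has weight at least $q^{3k}$ at every block boundary up to time $t$.

\paragraph{Step 4: counting trials.}
Let $s\le t$ be the last block boundary.
Let $E$ be the number of trials and $J$ the number of short rounds completed by time $s$.
Steps 2 and 3 give
\[
q^{3k}\le W_s\le N(1+3q)^Eq^{J/2}.
\]
Since $N\le q^{-1/2}$ and $\log(1/q)\ge1$, this yields $J\le6k+1+6qE$.

A trial in a full block lasts at least $3h-2\ge h$ steps, so at most $t/h$ of the $E$ trials are in full blocks.
By Step 1, these make up more than half of the trials of each finished round that is not short, and all but $m$ of the counted trials of the unfinished round. Hence
\[
E\le2mJ+m+2t/h\le12mk+3m+12mqE+2t/h .
\]
Since $12mq\le1/2$, we obtain $E\le24mk+6m+4t/h$.

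The trial $e$ with $t_e\le t<t_{e+1}$ has $e+1\le E+r$. By \eqref{eq:trial} and $k\le k_0+t/\tau$,
\[
|u_t,y_t|\le X_0\Lambda^{e+1+k}\le X_0\Lambda^{25mk+7m+4t/h}\le X_0\Lambda^{32mk_0}\Lambda^{8t/h}\le\Gamma_0\rho^{-t/4}.
\]
This proves \eqref{eq:inner}.

\paragraph{Step 5: the outer loop.}
Now consider the true plant under Algorithm~\ref{alg:outer}, and put $\Omega_t=\max_{s\le t}\omega_s$ in rescaled units.
For $t\le T_0$, Lemma~\ref{lem:basic}(b) gives $\norm{x_t}\le\Delta\Omega_t$.
This settles all times $t<T_0$, including the case $T_0=\infty$. It also gives $\nu_0\le(\kappa\Delta+1)\Omega_{T_0}\le K\Delta\Omega_{T_0}$.

The choice of $T$ ensures $\Delta\Gamma_0\rho^{-T/4}\le K$.
By \eqref{eq:inner}, $|u_t,y_t|\le\nu_{n+1}/\Delta$ for $T_n\le t<T_{n+1}$.
Lemma~\ref{lem:basic}(b), applied from time $0$, then gives
\begin{equation}\label{eq:stage}
\norm{x_t}\le\max\{\Delta\Omega_t,\nu_n\}\qquad\text{for all $n\ge0$ and }t\le T_n .
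\end{equation}
If $\nu_n\ge\Delta\Omega_{T_{n+1}}$, then by \eqref{eq:stage} the true path is consistent throughout stage $n$.
So if stage $n$ halts, then $\nu_{n+1}\le K\Delta\Omega_{T_{n+1}}$.
In particular, only finitely many stages start at any one time, and the policy is well defined.

Let $T_n\le t<T_{n+1}$. Let $n'\le n$ be the last stage that is stage $0$ or directly follows a halt.
Stages $n',\dots,n-1$ each last $T$ steps, so
\[
\nu_{n+1}=K^{1+n-n'}\nu_{n'}\le K^2\Delta\,\rho^{-3(t-T_{n'})/8}\,\Omega_{T_{n'}} .
\]
Together with \eqref{eq:stage} and the bound on $u_t$, this gives
\[
|x_t,u_t|\le K^2\Delta\max_{s\le t}\rho^{-3(t-s)/8}\omega_s .
\]
Returning to the original units multiplies the term with index $s$ by $\rho^{(t-s)/2}$, which proves \eqref{eq:iss} with gain $K^2\Delta$.
Finally, $K\le2(\Delta\Gamma_0)^3$ and $8mh\le M^m$, so
\[
K^2\Delta\le4\Delta^{13}M^{168r}\,\bar d^{\,3}(8Nmh)^{24/r}\Lambda^{192mk_0}\le\bar d^{\,3}N^{24/r}\kappa^{ck_0\bar m}.
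\]
This is the stated gain. \qed

\section{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

\paragraph{Step 1: small model errors.}
We use the original units.
Suppose that a policy satisfies \eqref{eq:iss}, and that at each time the true plant matrices are within $\delta\le1/(5\Gamma)$ of those of an admissible signal.
Put $b_s=|x_s,u_s|$ and $b_{-1}=0$.
Moving the model error into the disturbances replaces $\omega_s$ by at most $\omega_s+2\delta\max\{b_{s-1},b_s\}$.
Let $b^*=\max_{s\le t}\rho^{-s/8}b_s$ and $\omega^*=\max_{s\le t}\rho^{-s/8}\omega_s$. Then \eqref{eq:iss} gives
\[
b^*\le\Gamma\big(\omega^*+2\delta\rho^{-1/8}b^*\big)\le\Gamma\omega^*+\tfrac12b^* .
\]
So \eqref{eq:iss} holds for the true plant with gain $2\Gamma$.

\paragraph{Step 2: choosing a net.}
Let $r=\lceil48(p+1)\rceil$.
There are arbitrarily small $\delta$ with $N(\delta)\le\delta^{-(p+1)}$.
For the corresponding subcollection, $\bar m\le r+\log\tau_0\le49(1+p+\log\tau_0)$.
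So Theorem~\ref{thm:finite} applies under the stated condition on $\tau$, with gain
\[
\Gamma\le d^3\kappa^{ck_0(r+\log\tau_0)}\delta^{-1/2}.
\]
Choose $\delta$ so small that $5\delta\Gamma\le1$.
Replacing each mode by a fixed representative in the subcollection creates no new switches, so it preserves admissibility. Step 1 finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the original units. Superscripts on $x,u,y$ denote coordinates.

\paragraph{Part (a).}
Let $k=\lfloor\log_2\min\{N,1+\tau_0\}\rfloor\ge1$ and $n=\lceil k\tau_0\rceil\ge2^k-1$.
Put $a_j=2^{j-1}-1$ for $j\in[k]$, and $a_{k+1}=n$. Then $a_{j+1}>2a_j$ for all $j\in[k]$.
The state has coordinates indexed by $\mathbb Z/n\mathbb Z$, and there are $k$ inputs and $k$ outputs.
The modes are the $2^k\le N$ sign vectors $s\in\{\pm1\}^k$, with dynamics
\[
x_{t+1}^{a+1}=\begin{cases}s_j\kappa\,x_t^{a}+u_t^j&\text{if }a=a_j\text{ for some }j\in[k],\\ \rho\,x_t^a&\text{otherwise,}\end{cases}\qquad\qquad y_t^j=x_t^{a_j}.
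\]
The matched controller is $u_t^j=-s_j\kappa y_t^j$, and its closed-loop matrix has norm at most $\rho$.
So Assumption~\ref{as:main} holds.

Fix a policy and the history up to the start of a period of length $n$, and count time from that start.
Draw the mode $s$ for this period uniformly at random.
Fix $j$, and compare two runs that differ only in $s_j$.
We claim that at each time $t\le a_j$ their states differ only in the coordinates $a_j+1,\dots,a_j+t$.
These coordinates lie strictly between $a_j$ and $a_{j+1}$, so they are not measured.
Hence the claim up to time $t$ implies equal outputs and inputs up to time $t$, and the claim follows by induction.

In particular, $x_{a_j}^{a_j}$ and $u_{a_j}^j$ do not depend on $s_j$. The cross term therefore vanishes in expectation, and
\[
\EE\big(x_{a_j+1}^{a_j+1}\big)^2\ge\kappa^2\,\EE\big(x_{a_j}^{a_j}\big)^2 .
\]
Following $x_t^t$ for $t=0,\dots,n$ gives $\EE(x_n^0)^2\ge\gamma^2(x_0^0)^2$, where $\gamma=\kappa^k\rho^{n-k}$.
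We have $\gamma>1$ because $n-k<k\tau_0$.
So some mode multiplies the modulus of coordinate $0$ by at least $\gamma$ over the period.
Start from the unit vector in coordinate $0$, and choose such a mode in every period. The state is unbounded.

\paragraph{Part (b).}
Let $\gamma=\kappa-1\ge3$ and $n=\lceil p\lambda^{-1}\log\gamma\rceil-1\ge1$.
The state has coordinates indexed by $\mathbb Z/2n\mathbb Z$ and is measured in full, and $u_t\in\RR^{p+1}$.
A mode is a pair $(a,b)$, where $a\in\{0,n\}$ and $b\in\RR^{p+1}$ is a unit vector. Its dynamics are
\[
x_{t+1}^a=\gamma x_t^a+b^\top u_t,\qquad x_{t+1}^{a'}=\rho\,x_t^{a'-1}\quad(a'\ne a).
\]
The state matrix has norm at most $\gamma+1=\kappa$.
The matched controller $u_t=-\gamma b\,x_t^a$ gives a closed-loop matrix of norm at most $\rho$, so Assumption~\ref{as:main} holds.
The collection consists of two copies of a $p$-sphere and has box dimension $p$.

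Use periods of length $n+p\ge p\lambda^{-1}\log\gamma\ge p\tau_0/2$.
Suppose that coordinate $a\in\{0,n\}$ has value $z$ at the start of a period.
Simulate the policy for $p$ steps on the dynamics above with the term $b^\top u_t$ deleted, and choose a unit vector $b$ orthogonal to the $p$ resulting inputs.
Under mode $(a,b)$, the true run agrees with the simulation for these steps, after which coordinate $a$ equals $\gamma^pz$.
After $n$ more steps, coordinate $a+n$ equals $\rho^n\gamma^pz$, whatever the remaining inputs are.
We have $\rho^n\gamma^p>1$ by the choice of $n$.
Starting from the unit vector in coordinate $0$ and alternating $a$ between $0$ and $n$, we make the state unbounded. \qed

\end{document}
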